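# Partially Supervised Named Entity Recognition without the Entity Ratio: Near-Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many partially annotated sentences are needed to learn a named entity tagger. Effland and Collins (2021) showed that their population loss recovers the true tagger when the proportion of entity tags is known exactly. Under the same annotation model, we give a finite-sample guarantee for a learner that is told neither this proportion nor the annotator's recall. Fix the tag set. Suppose that the model has Natarajan dimension $d$, sentences have at most $n$ tokens, and each entity tag is marked with probability at least $c$. Then
$$O\!\left(\frac{d\log^2 n}{c^2\varepsilon}\,\log\frac{1}{c\varepsilon}\right)$$
sentences suffice to tag a new sentence entirely correctly with probability $1-\varepsilon$. For $n^{-1/50}\le c\le 1/2$ we prove a worst-case lower bound that matches up to the last logarithm, even when the entity ratio is known. Minimizing the Expected Entity Ratio loss can require $\Omega(n)$ sentences, so the dependence on sentence length improves exponentially.

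## 1 Introduction

Training data for named entity recognition (NER) is often incomplete. An annotator who skims a document marks some entities correctly and passes over the rest, so an unmarked token may or may not belong to an entity. The omissions are biased, because some mentions are easier to notice than others. They are also correlated, because whole spans and passages are skipped together.

Effland and Collins (2021) proposed the Expected Entity Ratio (EER) loss for this setting. Their main theorem assumes that the gold tags are deterministic and realizable, that there are no false positives, and that every entity tag has some chance of being marked. It states that, if the true entity ratio $\rho^*$ is supplied, every minimizer of the population loss is the true tagging distribution. They leave consistency from samples to future work, and the theorem does not say how much data is needed. Since their inputs are documents of hundreds of tokens, the dependence on the length $n$ is of particular interest.

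We remove the need for $\rho^*$ and determine the worst-case sample complexity up to one logarithmic factor. From $m$ sentences, our learner attains whole-sentence error of order $d\log^2 n/(c^2m)$, up to that factor, under arbitrary bias and arbitrary correlation within a sentence (Theorem 2). Both $\log^2 n$ and $1/c^2$ are necessary, on a class that exhaustive annotation learns with error $d/m$ (Theorem 4). A new estimator is needed for this: the EER loss with the exact ratio can fail until $m$ is linear in $n$ (Theorem 5). Our results are statistical, and the learner is not computationally efficient.

## 2 Related Works

With one token and one entity type, the problem is positive-unlabeled (PU) classification. There the class prior is known to be unnecessary in the realizable case, for unbiased positives (Liu et al., 2002) and for biased ones (Mansouri and Ben-David, 2025). The latter is the closest finite-sample result to ours. It shows that $\tilde\Theta(d/(c\varepsilon))$ positives are necessary and sufficient, where $d$ is the VC dimension and $c$ bounds the sampling bias. Coudray et al. (2023) allow noisy labels when the marking probabilities are known, and also obtain rates in terms of $cm$. Our lower bound shows that this linear dependence on $1/c$ fails for sequences.

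General theories of weak supervision treat a tag sequence as a single label. Liu and Dietterich (2014) require every wrong label to be excluded with positive probability. That fails here, since a tagging that only adds entities is never excluded. The bounds of Wang et al. (2020) involve $d$ times the logarithm of the number of labels, which is linear in $n$. Cohen et al. (2024) learn a set from one uniformly sampled element per input, for finite classes and under precision and recall losses. With full supervision, Pabbaraju (2026) determined the optimal multiclass sample complexity, and Li (2026) obtained length-independent bounds for certain fully observed label sequences. We know of no earlier dimension-based bound for missing tags that is sublinear in $n$.

Several of our tools have earlier sources:

- Reducing a large label space to short lists follows Brukhim et al. (2022, 2023).
- The passage to new sentences uses sample compression (Littlestone and Warmuth, 1986) and leave-one-out symmetry (Haussler et al., 1994).
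- Choosing a weight update by a minimax argument is in the spirit of Lattimore and Szepesvári (2020), and our selection rule resembles those of Lepski (1990) and Birgé (2006).
- The lower bounds use labels that spell out the hypothesis, as in Daniely et al. (2015). They hide information by random hashing, as in wiretap coding (Wyner, 1975) and the leftover hash lemma (Impagliazzo et al., 1989).

## 3 Methods

We fix notation in §3.1 and the model class in §3.2. The learner first builds weighted candidate taggings (§3.3) and then selects one (§3.4). In §3.5 we combine the two steps and state the guarantee.

### 3.1 Problem Setup and Notation

A sentence $x$ is a sequence of at most $n$ tokens from a finite vocabulary. The tag set has $K\ge2$ elements, including the non-entity tag $\mathtt O$. For tag sequences of equal length, write $z\preceq y$ if $z_i\in\{y_i,\mathtt O\}$ for every position $i$. This is a partial order. Superscripts index sentences, $[M]=\{1,\dots,M\}$, and $C$ denotes an absolute constant that may change between occurrences.

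#### 3.1.1 Partial Annotations

We record an annotation as a tag sequence with $\mathtt O$ at every unmarked position. Let $\mathcal Q_c(y)$ be the set of laws of a random sequence $Z$ such that
$$Z\preceq y\ \text{ almost surely},\qquad \Pr(Z_i=y_i)\ge c\ \text{ for every } i .$$
No independence between positions is required.

### 3.2 Tagging Model

A tagger maps each sentence to a tag sequence of the same length. We work with any class $\mathcal H$ of taggers, for example the decoders $x\mapsto\arg\max_y p(y\mid x;\theta)$ of a probabilistic model.

A set of sentences is *shattered* if one can choose two distinct tag sequences for each so that $\mathcal H$ realizes every combination of choices. The *Natarajan dimension* is the largest size of a shattered set. For a CRF over fixed features it is at most the number of parameters (Shalev-Shwartz and Ben-David, 2014, Theorem 29.7).

We use the following bound of Haussler and Long (1995). A class of functions on $M$ points, with Natarajan dimension at most $d$ and at most $\ell$ values at each point, has at most $\sum_{i\le d}\binom Mi\binom\ell2^i$ members.

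### 3.3 Weighted Candidates

Let $\mathcal H$ have Natarajan dimension at most $d$, where $d\ge1$. Given annotated sentences $(x^k,z^k)$, $k\in[M]$, put
$$L=\lceil\log_2(2n\log_2K)\rceil,\qquad D=dL^2,\qquad \lambda=\ln(e+M/D).$$
Give each $S\subseteq[M]$ the weight $\omega(S)=e^{-\lambda|S|-D}$. Since $(1+e^{-\lambda})^M\le e^D$, these weights sum to at most one.

For $A\subseteq[M]$, let $W_A=\{(h(x^k))_{k\notin A}:h\in\mathcal H\}$. We have $\sum_{i\le d}\binom Mi\le e^{\lambda d}(1+e^{-\lambda})^M$. Hence any $V\subseteq W_A$ that uses at most $\ell\ge1$ sequences per sentence satisfies
$$|V|\le \ell^{2d}e^{\lambda d+D}. \tag{1}$$

Fix an integer $t\ge1$, which serves as a guess for the inverse recall, and let
$$s_j=\frac{2^{\,j-L-1}}{32t\lambda},\qquad j=1,\dots,L+1 .$$
For $j=0,\dots,L$ and every $A$, we define a measure $\pi_{j,A}$ on $W_A$. Let $\pi_{0,A}$ be the uniform distribution.

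For $j\ge1$ and disjoint $A,S\subseteq[M]$, the **sweep** $(j,A,S)$ starts from $\nu=\pi_{j-1,A}$ and visits the indices $k\notin A$ in increasing order. At $k$, let $\mu(y)=\nu\{g:g^k=y\}$. Call $y$ *heavy* if $\mu(y)^{s_j}>e^{-3L}$, and *light* if it is not heavy and $\mu(y)>0$.

- If $k\notin S$, record the list of heavy sequences for $k$.
- If $k\in S$, read $z^k$. Multiply $\nu(g)$ by $w(g^k\mid z^k)/\mu(g^k)$ when $g^k$ is light, and by zero otherwise.

Here $w$ is a positive function, fixed in advance for each $(t,s_j,\mu)$, such that $\sum_{y\text{ light}}w(y\mid z)\le1$ for all $z$ and
$$\mathbb E_{Z\sim Q}\left[\left(\frac{\mu(y)}{w(y\mid Z)}\right)^{s_j}\right]\le e^{-1/(8t)}\quad\text{for all light }y\text{ and all }Q\in\mathcal Q_{1/t}(y). \tag{2}$$
Lemma 7 in the Appendix shows that $w$ exists. The total mass of $\nu$ never exceeds one.

Let $V_j(A,S)$ be the set of members of $W_{A\cup S}$ that lie in all the recorded lists. Define
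$$\pi_{j,A}=\sum_{S\subseteq A}\omega(S)\,\mathrm{Unif}\big(V_j(A\setminus S,S)\big), \tag{3}$$
with $\mathrm{Unif}(\emptyset)=0$. By induction, $\pi_{j,A}$ has mass at most one and depends on the annotations only through $(z^k)_{k\in A}$.

Finally, write $\pi^{(t)}$ to show the dependence on $t$. For $g\in W_A$ set
$$\Pi(g)=\omega(A)\sum_{t=1}^M2^{-t}\pi^{(t)}_{L,A}(g),\qquad \kappa(g)=-\ln\Pi(g).$$
A *candidate* is a $g$ with $\Pi(g)>0$, and $A(g)$ denotes the set of indices it leaves untagged. The weights $\Pi$ sum to at most one, and $\kappa(g)\ge|A(g)|$.

### 3.4 Selection without the Entity Ratio

A candidate *survives* if $z^k\preceq g^k$ for all $k\notin A(g)$. Survival controls missed entities. To control spurious entities, which is the role of the EER term, we compare survivors with one another. Let
$$N(g,g')=\#\{k\notin A(g)\cup A(g'):\ g^k\not\preceq g'^k\}.$$
The *score* of a survivor $g$ is the least $u\ge1$ such that
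$$\kappa(g)\le u\lambda D\quad\text{and}\quad N(g,g')\le u\big(\kappa(g')+u\lambda D\big)\ \text{ for every survivor }g'. \tag{4}$$
We select a survivor $\hat g$ of least score.

### 3.5 Combined Learner and Convergence Rate

Given $m\ge1$ training pairs and a test sentence, the learner proceeds as follows.

1. Independently with probability $1/2$, blank each training annotation, that is, replace it by the all-$\mathtt O$ sequence.
2. Insert the test sentence, with a blank annotation, at a uniformly random index $k\in[M]$, where $M=m+1$.
3. Compute $\hat g$ and output $\hat g^k$. If this is undefined, output the all-$\mathtt O$ sequence.

The procedure uses only $\mathcal H$, $n$, the tag set and the data.

**Assumption 1.** *Sentences have at most $n$ tokens, and $\mathcal H$ has Natarajan dimension at most $d$. Training pairs $(x,z)$ are i.i.d., and the test sentence is an independent draw from the same sentence distribution. For some $h^*\in\mathcal H$, some $c\in(0,1]$, and every sentence $x$ of positive probability:*

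*(a) the gold tag sequence of $x$ is $h^*(x)$;*

*(b) the law of $z$ given $x$ belongs to $\mathcal Q_c(h^*(x))$.*

Let $\mathrm{err}_m$ be the probability that the output differs from the gold sequence at one or more positions. The probability is over the data, the test sentence and the learner's coins. Equivalently, $\mathrm{err}_m$ is the expected total variation distance between the learner's output distribution and the true tagging distribution.

**Theorem 2.** *Under Assumption 1,*
$$\mathrm{err}_m\le C\,\frac{dL^2}{c^2m}\,\ln\!\Big(e+\frac{m}{dL^2}\Big),\qquad L=\lceil\log_2(2n\log_2K)\rceil .$$
*In particular, for $\varepsilon\in(0,1)$, error $\varepsilon$ is reached with $O\big(\frac{dL^2}{c^2\varepsilon}\ln\frac{e}{c\varepsilon}\big)$ sentences.*

Appendix A contains the proof.

The argument alternates between two facts. Short lists leave few taggings of the sample, by (1). When few taggings remain, reading a few annotations halves the logarithm of the list size, by (2). There are $L$ such rounds, and each uses about $dL/c$ annotations. Discovering which annotations should have been used costs a second factor $1/c$ and the logarithm.

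For sentences of bounded length, the hypotheses of Effland and Collins imply Assumption 1. Take $\mathcal H$ to be the decoders of their model. There are finitely many sentences, so $d$ is finite and their positive support condition gives $c>0$. If lengths are unbounded, running the learner separately on each length gives $\mathrm{err}_m\to0$ by dominated convergence. Assumption 1 asks only that some decoder be correct, so it also covers log-linear models, which cannot place probability one on a sequence.

For comparison, the usual counting argument gives a simpler learner with error $O\big(d(n\log K+\log(m+1))/(cm)\big)$; see the end of Appendix A. That bound is preferable for short sentences or very small recall.

The proof also tolerates nondeterministic gold tags, false positives and model error on a small fraction of sentences.

**Corollary 3.** *Suppose that (a) and (b) are required only outside a set of sentences of probability at most $\eta$. If the learner is run with $D=dL^2+c\eta m$, then*
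$$\mathrm{err}_m\le C\Big(\frac{dL^2}{c^2m}+\frac\eta c\Big)\ln\!\Big(e+\frac mD\Big).$$

## 4 Partial vs. Exhaustive Annotation

The binary case suggests that $m$ sentences at recall $c$ are worth about $cm$ exhaustively annotated ones. For sequences they can be worth only about $c^2m/\log^2n$. Our examples use two tags, $\mathtt O$ and a single-token entity tag $\mathtt U$, so every sequence is valid in the BILUO scheme.

**Theorem 4.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. For all $n\ge n_0$, $d\ge1$ and $n^{-1/50}\le c\le1/2$, there are a finite vocabulary and a class $\mathcal H$ of Natarajan dimension at most $d$ such that, for every $m\ge1$:*

*(i) from exhaustive annotations, some learner has error at most $d/(m+1)$ for every sentence distribution and every $h^*\in\mathcal H$;*

*(ii) from partial annotations, every learner, even one told $c$ and $\rho^*$, has*
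$$\mathrm{err}_m\ge\alpha\min\Big\{1,\frac{d\log^2n}{c^2m}\Big\}$$
*on some instance satisfying Assumption 1. In this instance, tokens are marked independently given the sentence.*

Appendix B contains the proof. For a fixed tag set, small $\varepsilon$ and this range of $c$, the upper and lower bounds on the sample size differ by a factor $O(\ln\frac e{c\varepsilon})$. For fixed $c$ and $\varepsilon$, the worst-case sample complexity is therefore $\Theta(d\log^2n)$. Some lower limit on $c$ is necessary in Theorem 4, because of the counting bound in §3.5. We have not optimized the exponent $1/50$.

## 5 Comparison with the EER Loss

In our notation, the objective of Effland and Collins is
$$-\frac1m\sum_{k=1}^m\log\sum_{y\succeq z^k}p(y\mid x^k;\theta)+\lambda_u\max\{0,|\rho-\hat\rho_\theta|-\gamma\},$$
where $\hat\rho_\theta$ is the model's expected fraction of entity tags on the training sentences. We consider the setting of their theorem: $\rho=\rho^*$, $\gamma=0$ and any $\lambda_u>0$.

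**Theorem 5.** *For every $n\ge16$ divisible by four, there are a model consisting of deterministic taggers and an instance of Assumption 1, with $d=1$, $K=2$ and $c=1/2$, such that the following holds. For each $1\le m\le n/4-3$, with probability at least $1/4$, every minimizer of the EER objective mistags every sentence in the support.*

Appendix C contains the proof. On the same instance, Theorem 2 reaches any fixed error with $O(\log^2n)$ sentences.

## 6 Conclusions

The true tagger can be learned from biased and correlated partial annotations without knowing the entity ratio or the recall. In the worst case, missing annotations multiply the amount of data needed by about $\log^2n/c^2$. The remaining factor $\ln\frac e{c\varepsilon}$ between our bounds is open. So is the question of whether an efficient algorithm attains this rate for the models used in practice.

## A Appendix: Proof of Theorem 2 and Corollary 3

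*Proof of Theorem 2 and Corollary 3.* We treat both at once. Let $D\ge dL^2$, and suppose that the exceptional sentences have probability at most $\eta\le D/(cm)$. Theorem 2 is the case $\eta=0$. Put $t=\lceil2/c\rceil$. It suffices to show $\mathrm{err}_m\le Ct^2\lambda D/M$, so we may assume $t\le M$.

**(i) Reduction to a fixed sample.** Draw $M$ i.i.d. annotated sentences, blank each annotation with probability $1/2$, and compute $\hat g$. Let $y^k=h^*(x^k)$. Let $F$ be the number of indices at which $\hat g^k$ is undefined or differs from $y^k$.

The learner's input arises from this experiment by choosing a uniform index and conditioning on its having been blanked. That event has probability $1/2$, so
$$\mathrm{err}_m\le 2\,\mathbb E F/M+\eta. \tag{5}$$

Until step (iv), condition on the sentences. Let $A_0$ be the set of indices of exceptional sentences. The annotations are independent, and for $k\notin A_0$ the law of $z^k$, after blanking, lies in $\mathcal Q_{1/t}(y^k)$.

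**(ii) Survivors miss few entities.** For $g\in W_A$, let
$$\mathrm{miss}(g)=\#\{k\notin A\cup A_0:\ y^k\not\preceq g^k\}.$$
At each index counted here, $g^k$ lacks some entity tag of $y^k$, and $g$ is eliminated if that tag is marked. So the event that $z^k\preceq g^k$ for all $k\notin A$ has probability at most $e^{-\mathrm{miss}(g)/t}$. This event is independent of $\Pi(g)$, which depends only on the annotations in $A$. Therefore
$$\mathbb E\sum_{g\text{ survives}}\Pi(g)\,e^{\mathrm{miss}(g)/t}\le\mathbb E\sum_g\Pi(g)\le1 .$$
Let $\xi$ be the least nonnegative number such that
$$\mathrm{miss}(g)\le t\,(\kappa(g)+\xi)\quad\text{for every survivor }g. \tag{6}$$
Then $\mathbb Ee^{\xi}\le2$, and so $\mathbb E\xi^2\le2$.

**(iii) The selected survivor is accurate.** Lemma 6 below gives a candidate $g^*$ with $A(g^*)\supseteq A_0$ that agrees with $y$ wherever it is defined. It survives almost surely. Set
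$$u=\max\Big\{t,\ \frac{\kappa(g^*)}{\lambda D},\ \frac{\xi}{\lambda D}\Big\}.$$
Since $N(g^*,g')\le\mathrm{miss}(g')$, inequality (6) shows that $g^*$ satisfies (4) with this $u$. The conditions in (4) are monotone in $u$, so $\hat g$ satisfies them too. In particular, both $\kappa(\hat g)$ and $\kappa(g^*)$ are at most $u\lambda D$. It follows from (4) and (6) that
$$|A(\hat g)|+|A(g^*)|\le2u\lambda D,\qquad N(\hat g,g^*)\le2u^2\lambda D,\qquad \mathrm{miss}(\hat g)\le2u^2\lambda D .$$
At any index counted by none of these quantities, $y^k\preceq\hat g^k\preceq y^k$. Hence $F\le6u^2\lambda D$.

**(iv) Taking expectations.** If $X\ge0$ and $\mathbb Ee^X\le e^a$, then $\Pr(X>a+r)\le e^{-r}$ for $r\ge0$, and so $\mathbb EX^2\le2a^2+4$. Apply this to $X=\kappa(g^*)/(32t\lambda)$ using Lemma 6. Together with $\mathbb E\xi^2\le 2$, it gives
$$\mathbb Eu^2\le C\,(t+|A_0|/D)^2 .$$
Now average over the sentences. The variable $|A_0|$ is binomial with mean at most $\eta M\le tD$, so $\mathbb E|A_0|^2\le2t^2D^2$. Thus $\mathbb EF\le Ct^2\lambda D$, and (5) completes the proof. ∎

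**Lemma 6.** *Condition on the sentences as in step (i). There is a random set $A^*\supseteq A_0$ such that $g^*=(y^k)_{k\notin A^*}$ is a candidate and*
$$\mathbb E\exp\Big(\frac{\kappa(g^*)}{32t\lambda}\Big)\le\exp\Big(16D+\frac{|A_0|}t\Big).$$

*Proof.* We write $y$ also for its restrictions. We construct sets $A_0\subseteq A_1\subseteq\dots\subseteq A_L=A^*$ and put $p_j=\pi^{(t)}_{j,A_j}(y)$. Clearly $p_0>0$.

Given $A_{j-1}$ with $p_{j-1}>0$, run a sweep from $\pi_{j-1,A_{j-1}}$. Place $k$ in $S_j$ exactly when $y^k$ is not heavy at the time $k$ is visited. Since $w$ is positive, $\nu(y)$ stays positive, so every such $y^k$ is light. Put $A_j=A_{j-1}\cup S_j$. This run coincides with the sweep $(j,A_{j-1},S_j)$, and $y\in V_j(A_{j-1},S_j)$ by construction. In particular, $p_j>0$.

Regard the annotations in $A_0$ as read at the outset. At every moment, both $\nu$ and the decision to read $z^k$ are functions of annotations already read. An index enters at most one $S_j$. Hence, given the history, each newly read $z^k$ has its original law.

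By (2), the quantity $e^{r/(8t)}\nu(y)^{-s_j}$ is therefore a supermartingale during the sweep, where $r$ counts the updates made so far. Since $\nu(y)\le1$,
$$\mathbb E\big[e^{|S_j|/(8t)}\mid\text{history before sweep }j\big]\le p_{j-1}^{-s_j}. \tag{7}$$

Each recorded list has at most $e^{3L/s_j}$ members. By (1) and (3),
$$\ln(1/p_j)\le\lambda|S_j|+6dL/s_j+\lambda d+2D .$$
Multiplying by $s_{j+1}=2s_j\le1/(32t\lambda)$ gives
$$s_{j+1}\ln(1/p_j)\le\frac{|S_j|}{16t}+13dL+2s_{j+1}D. \tag{8}$$

Define $\Phi_j=e^{|A_j\setminus A_0|/(16t)}\,p_j^{-s_{j+1}}$. Using (8) and then (7),
$$\mathbb E\Phi_j\le e^{13dL+2s_{j+1}D}\ \mathbb E\Big[e^{|A_{j-1}\setminus A_0|/(16t)}\,e^{|S_j|/(8t)}\Big]\le e^{13dL+2s_{j+1}D}\ \mathbb E\Phi_{j-1}.$$
To start the recursion, apply (1) with $\ell=K^n$ and use $2n\ln K\le2^L$:
$$\ln\Phi_0\le s_1\,(2^Ld+\lambda d+D)\le D .$$
Since $\sum_{j=1}^Ls_{j+1}\le1/16$ and $dL^2\le D$, we obtain $\mathbb E\Phi_L\le e^{15D}$.

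Finally, $\kappa(g^*)\le t\ln2+\lambda|A_L|+D+\ln(1/p_L)$. Hence
$$\frac{\kappa(g^*)}{32t\lambda}\le\ln\Phi_L+D+\frac{|A_0|}t,$$
which proves the claim. ∎

**Lemma 7.** *Let $t\ge1$ be an integer and let $0<s\le1/(32t)$. Let $\Gamma$ be a set of tag sequences of a common length at most $n$. Let $\mu:\Gamma\to(0,1]$ have total mass at most one, with $\mu(y)^s\le e^{-3L}$ for all $y\in\Gamma$. Then there is a positive function $w$, with $\sum_{y\in\Gamma}w(y\mid z)\le1$ for all $z$, such that*
$$\mathbb E_{Z\sim Q}\big[(\mu(y)/w(y\mid Z))^s\big]\le e^{-1/(8t)}\quad\text{for all }y\in\Gamma,\ Q\in\mathcal Q_{1/t}(y).$$

*Proof.* We may assume that $\Gamma$ is nonempty. Consider the functions $w$ with $w(y\mid z)\ge\mu(y)/3$ and $\sum_yw(y\mid z)\le1$. They form a compact convex set. So do the joint laws of $(Y,Z)$ under which $Y\in\Gamma$ and $Z$ given $Y$ has a law in $\mathcal Q_{1/t}(Y)$.

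The function $\mathbb E[(\mu(Y)/w(Y\mid Z))^s]$ is continuous, convex in $w$, and linear in the joint law. By the minimax theorem (Sion, 1958), its min-max equals its max-min. It therefore suffices to fix one $Q_y\in\mathcal Q_{1/t}(y)$ for each $y$ and find a $w$ that works for these laws.

Let $R=\sum_y\mu(y)Q_y\big/\sum_y\mu(y)$ and $T=5Lt$. *Merge* $T$ sequences by taking, at each position, the first tag other than $\mathtt O$, or $\mathtt O$ if there is none. Let $r$ be the law of the merge of $T$ independent draws from $R$. With $0/0=0$, set
$$w(y\mid z)=\frac13\Big(\mu(y)+\frac{\mu(y)Q_y(z)}{R(z)}+r(y)\Big).$$
Each of the three terms in parentheses sums to at most one over $y$, so $w$ is admissible. Fix $y\in\Gamma$.

If $r(y)^s\ge e^{-2L}$, the third term gives $(\mu(y)/w(y\mid z))^s\le3^se^{-L}$ for every $z$.

Otherwise, the second term bounds the expectation by $3^sa$, where $a=\sum_zQ_y(z)^{1-s}R(z)^s$. Let $E$ be the set of $T$-tuples that merge to $y$. Then
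$$R^{\otimes T}(E)=r(y),\qquad Q_y^{\otimes T}(E^c)\le ne^{-T/t}\le e^{-4L}.$$
Expand $a^T$ as a sum over tuples and apply Hölder's inequality separately on $E$ and on $E^c$:
$$a^T\le r(y)^s+e^{-4L(1-s)}\le2e^{-2L}\le e^{-L}.$$
Thus $a\le e^{-1/(5t)}$.

In both cases the expectation is at most $3^se^{-1/(5t)}\le e^{-1/(8t)}$. ∎

*The counting bound of §3.5.* Use only the candidates in $W_\emptyset$, with equal weights, and select a survivor minimizing $\max_{g'}N(g,g')$. Let $\Delta$ be the largest value of $\mathrm{miss}$ among survivors. The true tagging has $\max_{g'}N(y,g')=\Delta$, so $F\le2\Delta$. Step (ii) and Jensen's inequality give $\mathbb E\Delta\le t\ln|W_\emptyset|$. The bound follows from $|W_\emptyset|\le K^{2dn}(M+1)^d$ and (5).

## B Appendix: Proof of Theorem 4

*Proof of Theorem 4.* Round $c$ up to a power of two. This changes the claimed bound by a constant factor, and an instance with larger recall still satisfies Assumption 1. Set
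$$J=\Big\lfloor\frac{\log_2n}{23}\Big\rfloor,\quad q=2^{16J},\quad B_j=2^{4J+2j}\ \ (0\le j\le J),\quad \tau=\frac{4J}c,\quad m_0=\frac{J^2}{2c^2}.$$
For large $n$ we have $c\ge2^{-J/2}$ and $qB_J<n$, and $cq$, $\tau$ and $m_0$ are integers. Below, $o(1)$ refers to $n\to\infty$, uniformly in $c$, $d$ and $m$.

All sentences have length $n$. The first position is the *flag*, and the remaining positions form the *body*. Fix $B_J$ disjoint blocks of $q$ positions in the body. For $v\in[q]^{B_j}$, let $\mathrm{code}(v)$ be the body with $\mathtt O$ at position $v_b$ of block $b$, for each $b\le B_j$, and $\mathtt U$ elsewhere. To *thin* a sequence is to keep each $\mathtt U$ independently with probability $c$ and replace it by $\mathtt O$ otherwise. Let $f_j:[q]^{B_j}\to[q]^{B_{j-1}}$ be the maps of Lemma 8 below.

**(i) The class.** We first describe one copy. It has *main* sentences $(a,j)\in[B_0]\times[J]$, where $j$ is called the level. It also has two *balancing* sentences, which every tagger labels all-$\mathtt U$ and all-$\mathtt O$ respectively.

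The tagger $h_\circ$ labels every main sentence all-$\mathtt U$. For $v\in[q]^{B_J}$, put $v^{(J)}=v$ and $v^{(j-1)}=f_j(v^{(j)})$. Call $(a,j)$ *special* if $v^{(0)}_a\le cq$, and define
$$h_v(a,j)=\begin{cases}(\mathtt U,\ \mathrm{code}(v^{(j)}))&\text{if }(a,j)\text{ is special},\\ (\mathtt O,\ \mathtt U\cdots\mathtt U)&\text{otherwise.}\end{cases}$$
The class $\mathcal H$ is the product of $d$ copies on disjoint sets of sentences. We add one dummy sentence that is always tagged all-$\mathtt O$.

Suppose that $(a,j)$ and $(a',j')$, in one copy and with $j\le j'$, were shattered. Each of the two sequences used at $(a',j')$ would then be produced by two taggers that differ at $(a,j)$. The all-$\mathtt U$ sequence is produced only by $h_\circ$. A sequence containing $\mathrm{code}(v^{(j')})$ determines $v^{(j)}$ and $v^{(0)}$, and hence the tagging of $(a,j)$. This leaves only one possible sequence, a contradiction. So $\mathcal H$ has Natarajan dimension at most $d$.

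**(ii) Exhaustive annotation.** On the main sentences of each copy, predict as follows.

- If an all-$\mathtt U$ main sentence has been seen, use $h_\circ$.
- If codes have been seen, take one of highest level $j$. It determines the tags of all non-special sentences and of all special sentences of level at most $j$.
- In every remaining case, predict $(\mathtt O,\mathtt U\cdots\mathtt U)$.

Among any $m+1$ sentences, at most one per copy is mistagged when it is left out. Under $h_\circ$ it must be the only main sentence of the copy. Under $h_v$ it must be the unique special sentence of highest level. Exchangeability gives error at most $d/(m+1)$.

**(iii) Partial annotation of one copy.** The annotator thins the gold sequence, with one exception: under $h_v$, the flag of a special sentence is always marked. Consider $m_0$ independent uniform main sentences with their annotations. We claim that their law under $h_\circ$ and their law under $h_v$, with $v$ uniform, are at total variation distance $o(1)$.

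Let $T_j$ be a list of $\tau$ independent thinnings of $\mathrm{code}(v^{(j)})$, and call $(v^{(0)},T_1,\dots,T_J)$ the *real* input. In the *ideal* input, these components are independent, $v^{(0)}$ is uniform, and each $T_j$ consists of independent thinnings of the all-$\mathtt U$ body.

Apply Lemma 8 successively for $j=J,\dots,1$. Each step replaces $(v^{(j-1)},T_j)$ by an independent ideal pair, at a cost of $2^{-J}$ in total variation. The lower levels are generated from $v^{(j-1)}$ alone, which is now uniform, so the next step applies. Hence the two inputs are within $J2^{-J}$ of each other.

From either input, simulate data as follows. Draw $m_0$ uniform main sentences. If $(a,j)$ is special, mark its flag and use the next unused entry of $T_j$ as its body. Otherwise leave the flag unmarked and use a fresh thinning of the all-$\mathtt U$ body. Declare failure if two sentences share the same $a$ or if a list runs out.

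Outside failure, the real input reproduces the data under $h_v$. The ideal input reproduces the data under $h_\circ$, because flags with distinct values of $a$ are then marked independently with probability $c$.

For the ideal input, given distinct values of $a$, the number of special sentences of level $j$ is binomial with mean $m_0c/J=\tau/8$. So failure has probability at most
$$m_0^2/B_0+J(e/8)^\tau\le J^42^{-2J}+J2^{-\tau}=o(1).$$
For the real input, the failure probability is larger by at most $J2^{-J}$. This proves the claim.

**(iv) Fixing the entity ratio.** Let $\beta=\min\{1,dm_0/(2m)\}$. Give each copy probability $\beta/d$, and give the dummy sentence probability $1-\beta$. Within a copy, the main sentences are equally likely and have total probability $1-\zeta$, where $\zeta=2^{-16J}\ge B_J/n$.

Let $\bar o\le B_J$ be the average number of gold $\mathtt O$ tags in the main sentences of the copy. Give the all-$\mathtt O$ balancing sentence probability $(1-\zeta)(B_J-\bar o)/n\le\zeta$ within the copy, and give the remainder to the other balancing sentence. The expected number of $\mathtt O$ tags in a sentence of the copy is then $(1-\zeta)B_J$, whatever the tagger. Thus all these instances have the same $\rho^*$.

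**(v) The lower bound.** Independently for each copy, choose $h_\circ$ with probability $1/2$, and otherwise choose $h_v$ with $v$ uniform. With probability $\beta(1-\zeta)\ge\beta/2$, the test sentence is a main sentence. By Markov's inequality, its copy contains at most $m_0$ training sentences with probability at least $1/2$.

These events, the identity of the main test sentence, the assignment of training sentences to copies, and the data from other copies are jointly independent of this copy's tagger. Condition on all of them. A balancing sentence occurs in the copy's data with probability at most $m_0\zeta=o(1)$. By step (iii), the two possible laws of the copy's data are therefore within $1/2$ in total variation for large $n$.

The correct output is all-$\mathtt U$ exactly when the tagger is $h_\circ$. So any learner errs with conditional probability at least $1/4$. Its average error is at least $\beta/16$, and some instance attains at least the average. Since $m_0$ is of order $\log^2n/c^2$, the theorem follows. ∎

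**Lemma 8.** *For each $j\in[J]$ there is a map $f_j:[q]^{B_j}\to[q]^{B_{j-1}}$ with the following property. Let $v$ be uniform, and let $T$ consist of $\tau$ independent thinnings of $\mathrm{code}(v)$. Let $u$ be uniform on $[q]^{B_{j-1}}$ and, independently, let $T'$ consist of $\tau$ independent thinnings of the all-$\mathtt U$ body. Then $(f_j(v),T)$ and $(u,T')$ are within $2^{-J}$ in total variation.*

*Proof.* Write $B=B_j$, so that $B_{j-1}=B/4$. A position is unmarked throughout $T'$ with probability
$$\varphi=(1-c)^\tau\ge4^{-c\tau}=q^{-1/2}.$$
Let $I_v$ indicate that all $B$ of the $\mathtt O$ positions of $\mathrm{code}(v)$ are unmarked throughout $T'$. For a map $f$, the density of the law of $(f(v),T)$ with respect to the law of $(u,T')$ is
$$\Lambda=q^{B/4}\varphi^{-B}\,\mathbb E_v\big[\mathbf 1\{f(v)=u\}\,I_v\big].$$

Choose $f$ uniformly at random. If $v$ and $v'$ agree in $r$ coordinates, then $\mathbb E[I_vI_{v'}]=\varphi^{2B-r}$. Also, $\Pr(f(v)=f(v')=u)$ equals $q^{-B/2}$ if $v\ne v'$, and $q^{-B/4}$ if $v=v'$. Expanding the square with independent uniform $v,v'$ gives
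$$\mathbb E\Lambda^2\le\mathbb E_{v,v'}\big[\varphi^{-r}\big]+q^{B/4}(q\varphi)^{-B}\le(1+q^{-1/2})^B+q^{-B/4}\le1+3\cdot4^{-J}.$$
The last step uses $Bq^{-1/2}\le4^{-J}$. Some fixed $f$ satisfies the same bound. For this $f$, the total variation distance is
$$\tfrac12\,\mathbb E|\Lambda-1|\le\tfrac12\sqrt{\mathbb E\Lambda^2-1}\le2^{-J}.\qquad∎$$

## C Appendix: Proof of Theorem 5

*Proof of Theorem 5.* Write $n=4r+4$. Sentences are indexed by $x\in\{0,1\}^r$ and drawn uniformly. Each has two halves of length $2r+2$, numbered $0$ and $1$. The true tagger $h^*$ writes $\mathtt U^{\,r+2x_1}\mathtt O^{\,r+2-2x_1}$ in each half, so $\rho^*=1/2$. The annotator picks one half by a fair coin and marks exactly the entities in it, so $c=1/2$.

The model contains $h^*$ and one decoy $h_\sigma$ for each $\sigma\in\{0,1\}^r$. The decoy copies $h^*$ in half number $\langle\sigma,x\rangle\bmod2$. In the other half it writes $\sigma$, using $0\mapsto\mathtt{UO}$ and $1\mapsto\mathtt{OU}$. It ends that half with $\mathtt{UU}$ if $x_1=0$ and with $\mathtt{OO}$ if $x_1=1$. Every decoy therefore has exactly $n/2$ entity tags in every sentence.

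Both halves of $h^*(x)$ begin with $\mathtt{UU}$, and an encoded half does not. So every decoy mistags every sentence. Moreover, a single output identifies its tagger, so the Natarajan dimension is one.

Let $m\le r-2$. The training vectors are linearly independent over $\mathbb F_2$ with probability at least $1-2^{m-r}\ge3/4$. In that case some $\sigma$ makes $\langle\sigma,x^k\rangle$ equal to the annotated half for every $k$, and $h_\sigma$ has loss zero.

The loss of $h^*$ is positive unless exactly half of the training sentences have $x_1=1$, which has probability at most $1/2$. Hence, with probability at least $1/4$, every minimizer is a decoy. ∎
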